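\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,hyperref}

\newcommand\RR{\mathbb{R}}
\newcommand\CC{\mathbb{C}}
\newcommand\PP{\mathbb{P}}
\newcommand\EE{\mathbb{E}}
\newcommand\cE{\mathcal{E}}
\newcommand\cD{\mathcal{D}}
\newcommand\cN{\mathcal{N}}
\newcommand\cK{\mathcal{K}}
\newcommand\cM{\mathcal{M}_1}
\newcommand\db{\bar\partial}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Large deviations and fluctuations for the vortex gas:\\ beyond the zeros of elliptic polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

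\begin{document}
\maketitle

\begin{abstract}
The zeros of elliptic random polynomials form the densest member of a family of gases: Manton's gas of $n$ abelian Higgs vortices, distributed according to the volume of their moduli space. No explicit formula is known for the density of this gas. We assume that its filling fraction converges to some $\lambda\in(0,1]$. On the round sphere, we prove a large deviation principle at speed $n$, with a rate function of hard rod type, and a second one at speed $n^2$, which is the Zeitouni--Zelditch theorem when $\lambda=1$ and which has a real counterpart. We also couple the gas with a Gaussian polynomial and obtain a central limit theorem for smooth linear statistics. For $\lambda<1$, the principle at speed $n$ holds on every compact Riemann surface and gives a local form of the Clausius equation of state.
\end{abstract}
\tableofcontents

\section{Introduction}

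This article is about random configurations $z_1,\dots,z_n$ on the sphere $S=\CC\cup\{\infty\}$. A configuration is the zero set of a polynomial $P\in\CC_n[X]$, missing roots being placed at infinity, so the configurations form the projective space $\CC\PP^n$. Its empirical measure is
\[
\mu_n=\frac1n\sum_{i=1}^n\delta_{z_i}.
\]
The law of the configuration depends on a real parameter $m\ge0$:
\begin{center}
\begin{tabular}{l@{\hspace{0.8cm}}l}
$m=0$ & zeros of $P_n=\sum_k a_k\binom nk^{1/2}X^k$, the $a_k$ i.i.d.\ standard complex Gaussian;\\[2pt]
$m>0$ & Manton's gas of $n$ vortices on a round sphere of area $A=4\pi(n+m)$.
\end{tabular}
\end{center}
In all asymptotic statements $m=m_n$, and the filling fraction satisfies
\begin{equation}\label{filling}
\lambda_n=\frac{4\pi n}{A}=\frac n{n+m}\longrightarrow\lambda\in(0,1].
\end{equation}

For $m=0$, Zeitouni and Zelditch \cite{ZZ} proved that $\mu_n$ satisfies a large deviation principle at speed $n^2$. Butez \cite{But} gave an elementary proof and treated real coefficients. Other coefficients are studied in \cite{GhZ,BZ}. Zelditch \cite{Zel} treated surfaces of higher genus, where the space of configurations is the vortex moduli space, using Fubini--Study type measures on it. All these proofs start from an explicit joint density.

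The measure that the physics prescribes on the moduli space is a different one. It is the volume of the $L^2$ metric, which is defined through a nonlinear equation and is not explicit. Manton \cite{Man} computed the total volume on the sphere, $\pi^n(A-4\pi n)^n/n!$, and deduced the Clausius law: pressure times $A-4\pi n$ equals $n$ times temperature. This was extended to all genera in \cite{SM,MN}. On the round sphere, Rom\~ao \cite{Rom} found the exact law of one observable, the moment map of the rotations. For fixed $n$ and $m\to0$, the normalized metric tends to the Fubini--Study metric, as conjectured by Baptista and Manton \cite{BM} and proved by Garc\'ia Lara and Speight \cite{GLS}. This is why elliptic polynomials are the case $m=0$. To our knowledge, even the convergence of $\mu_n$ had not been proved for $\lambda<1$.

Our aim is to describe the macroscopic behavior of this gas at every positive filling fraction. We start from the Hamiltonian of the elliptic gas in \cite{But}, which contains the non-local confinement $\log\int\prod|z-z_i|^2(1+|z|^2)^{-n-2}d\ell(z)$, where $\ell$ is Lebesgue measure. The law of the roots is the Monge--Amp\`ere measure of this single term, and the vortex gas is the Monge--Amp\`ere measure of a screened version of it. We show that the leading order of such a potential determines the large deviations at speed $n$, without any formula for the density.

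\subsection*{The vortex gas}

We write $dd^c=\frac i{2\pi}\partial\db$ and
\[
d\omega=\frac{d\ell(z)}{\pi(1+|z|^2)^2},\qquad |P|_n^2=\frac{|P(z)|^2}{(1+|z|^2)^n},\qquad \|P\|^2=\int|P|_n^2\,d\omega .
\]
The Laplacian $\Delta$ of the unit sphere satisfies $dd^cf=(\Delta f)\,\omega$. For each configuration there is a unique function $p$, equal to $|P|_n^2$ times a smooth positive function, such that
\begin{equation}\label{taubes}
dd^c\log p=\sum_{i=1}^n\delta_{z_i}-n\omega+m(p-1)\omega,\qquad\int p\,d\omega=1 .
\end{equation}
For $m=0$ it is $|P|_n^2/\|P\|^2$. For $m>0$, \eqref{taubes} is the vortex equation for the Higgs field $\varphi$, with $|\varphi|^2=mp/(n+m)$, and existence and uniqueness are proved in \cite{Bra,GP}. The probability measure $\sigma_n=p\,\omega$ describes where the Higgs field lives, that is, the area left free by the vortices. We often write $\sigma$ for $\sigma_n$.

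For functions that are smooth except for poles at the $z_i$, and for $m>0$, put
\[
\cD(\eta,\eta')=\frac1\pi\int\partial_{\bar z}\eta\;\overline{\partial_{\bar z}\eta'}\,d\ell,\qquad
\cN(\eta,\eta')=\int\eta\,\overline{\eta'}\,d\sigma+\frac1m\cD(\eta,\eta'),
\]
the derivatives being taken away from the poles. We abbreviate $\cD(\eta,\eta)$ and $\cN(\eta,\eta)$ to $\cD(\eta)$ and $\cN(\eta)$. In the $L^2$ metric, the velocity of $t\mapsto[P+tQ]$ at $t=0$ has squared length
\begin{equation}\label{metric}
4\pi m\min_{f\in C^\infty(S,\CC)}\cN(Q/P+f).
\end{equation}
This is the usual definition \cite{Sam,MS}. Indeed, $4\pi m\,\cN(\eta)$ is the squared $L^2$ norm of the variation $(\eta\varphi,-i\db\eta)$ of the Higgs field and of the $(0,1)$ part of the connection. The minimizer solves $\Delta\eta=mp\eta$ away from the zeros, which is the linearized vortex equation together with Gauss's law.

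\begin{definition}[Vortex gas]
For $m>0$, $\PP_{n,m}$ is the normalized Riemannian volume of \eqref{metric} on $\CC\PP^n$. For $m=0$, it is the law of $[P_n]$.
\end{definition}

\subsection*{Large deviations}

The space $\cM(S)$ of probability measures carries the weak topology, and $H(\mu|\nu)$ denotes relative entropy. Random variables $X_n$ satisfy a large deviation principle with speed $v_n$ and rate function $I$ if, for every Borel set $B$,
\[
-\inf_{\mathrm{Int}B}I\le\varliminf\frac1{v_n}\log\PP(X_n\in B)\le\varlimsup\frac1{v_n}\log\PP(X_n\in B)\le-\inf_{\mathrm{Clo}B}I .
\]

\begin{theorem}[Large deviations at speed $n$]\label{thm:n}
Assume \eqref{filling}. Under $\PP_{n,m}$, the pair $(\mu_n,\sigma_n)$ satisfies a large deviation principle in $\cM(S)^2$ with speed $n$ and good rate function
\[
\mathcal J_\lambda(\mu,\sigma)=\begin{cases}H(\mu|\sigma)&\text{if }\lambda\mu+(1-\lambda)\sigma=\omega,\\ \infty&\text{otherwise.}\end{cases}
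\]
In particular, if $\lambda<1$, the rate function of $\mu_n$ is
\begin{equation}\label{hardrod}
J_\lambda(\mu)=\int\rho\log\frac{(1-\lambda)\rho}{1-\lambda\rho}\,d\omega\qquad\text{if }\mu=\rho\,\omega\text{ with }\lambda\rho\le1,
\end{equation}
and is infinite otherwise.
\end{theorem}

Formula \eqref{hardrod} is the free energy of a slowly varying gas of hard rods \cite{Per}. At this scale the vortices behave like independent points in the area that they leave free, although they have no hard core.

The rate $J_\lambda$ is infinite as soon as the filling fraction exceeds $1$ somewhere. Such overcrowding is described at speed $n^2$. Let $G_\mu$ and $\cE(\mu)$ be the Green potential and energy of $\mu$ (Definition \ref{green}). Let $\beta_\mu$ be the unique minimizer of $\frac12\cE(\beta)+\int G_\beta\,d\mu$ among probability measures $\beta\le\omega/\lambda$. It is the partial balayage of $\mu$ to the maximal density.

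\begin{theorem}[Large deviations at speed $n^2$]\label{thm:n2}
Assume \eqref{filling}. Under $\PP_{n,m}$, $\mu_n$ satisfies a large deviation principle in $\cM(S)$ with speed $n^2$ and good rate function
\[
I_\lambda(\mu)=\frac12\cE(\mu)-\frac12\cE(\beta_\mu)+\sup_S\,(G_\mu-G_{\beta_\mu}).
\]
Moreover $I_\lambda(\mu)=0$ if and only if $\lambda\mu\le\omega$.
\end{theorem}

When $\lambda=1$ we have $\beta_\mu=\omega$, and $I_1$ is the rate function of Zeitouni and Zelditch. In general $I_\lambda$ is their functional relative to a background $\beta_\mu$ that depends on $\mu$.

The configurations invariant under $z\mapsto\bar z$ form the submanifold $\RR\PP^n$. Let $\PP^\RR_{n,m}$ be the normalized volume of the metric induced on it by \eqref{metric}. For $m=0$, let it be the law of $[P_n]$ with real Gaussian coefficients.

\begin{theorem}[Large deviations in the real case]\label{thm:real}
Assume \eqref{filling}. Under $\PP^\RR_{n,m}$, $\mu_n$ satisfies a large deviation principle with speed $n^2$. The good rate function equals $\frac12I_\lambda$ on measures invariant under $z\mapsto\bar z$ and is infinite elsewhere.
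\end{theorem}

\subsection*{Fluctuations}

All the gases $\PP_{n,m}$ can be built from one Gaussian polynomial, in such a way that the fluctuations of the vortices are read from its modulus.

\begin{theorem}[Coupling and central limit theorem]\label{thm:clt}
For each $n\ge2$ there are diffeomorphisms $(T_m)_{m\ge0}$ of $\CC\PP^n$, with $T_m$ sending $\PP_{n,0}$ to $\PP_{n,m}$, which have the following property. Let $f$ be a smooth real function with $\int f\,d\omega=0$, and set
\[
Y_n=\frac{n+2}{\|P_n\|^2}\int f\,|P_n|_n^2\,d\omega .
\]
If $0\le m\le Kn$, the measures $\mu_n,\sigma_n$ of the vortex configuration $T_m[P_n]$ satisfy
\begin{equation}\label{coupling}
\EE\Big|(n+m+2)\int f\,d\sigma_n-Y_n\Big|+\EE\Big|n\int f\,d\mu_n+\frac{m\,Y_n}{n+m+2}\Big|\le C_{f,K}\log n .
\end{equation}
Consequently, under \eqref{filling}, with $Z$ a centered Gaussian variable of variance $\int f^2d\omega$,
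\[
\sqrt n\Big(\int f\,d\mu_n,\int f\,d\sigma_n\Big)\longrightarrow\big(-(1-\lambda)Z,\ \lambda Z\big)\quad\text{in law.}
\]
\end{theorem}

The limit is thus a white noise, with $(1-\lambda)^2$ times the variance of independent points. It degenerates only at $\lambda=1$, in agreement with the very small fluctuations of Gaussian zeros \cite{ST}.

\subsection*{General surfaces}

The gas is defined in the same way on a compact Riemann surface $\Sigma$ with area form $4\pi(n+m)\omega$, where $\omega$ is any smooth positive area form of mass one (Section \ref{sec:general}).

\begin{theorem}[Large deviations on a compact surface]\label{thm:general}
If \eqref{filling} holds with $\lambda<1$, then the conclusions of Theorem \ref{thm:n} hold on every such $(\Sigma,\omega)$.
\end{theorem}

\begin{corollary}[Local equation of state]\label{cor:state}
In the setting of Theorem \ref{thm:general}, weight the gas by $e^{-\sum V(z_i)}$, with $V$ continuous. Then $\mu_n$ converges in probability to $\rho\,\omega$, where $\rho$ is the unique probability density with values in $(0,1/\lambda)$ such that
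\[
\log\Pi+\lambda\Pi+V\ \text{ is constant},\qquad \Pi=\frac{\rho}{1-\lambda\rho}.
\]
\end{corollary}

For smooth $V$ this reads $\nabla\Pi=-\rho\nabla V$. It is the equation of hydrostatics, with the pressure given at each point by the Clausius law.

\subsection*{Outline of the article}

Section \ref{sec:def} collects notations and known results. Section \ref{sec:n} proves Theorem \ref{thm:n} for $\lambda<1$, in four steps:
\begin{enumerate}
\renewcommand\labelenumi{$\arabic{enumi})$}
\item write the law of the roots as a Monge--Amp\`ere measure;
\item find the limit of its potential and identify the rate function;
\item get the upper bound by comparison with a mean field potential;
\item get the lower bound by comparison with the potential of independent points.
\end{enumerate}
Section \ref{sec:n2} deduces Theorems \ref{thm:n2} and \ref{thm:real} from the theorems of \cite{ZZ,But}, through an estimate of the density at scale $e^{n^2}$. Section \ref{sec:flow} constructs the coupling, and proves Theorem \ref{thm:clt} and the case $\lambda=1$ of Theorem \ref{thm:n}. Section \ref{sec:general} treats general surfaces. Theorems \ref{thm:n2}, \ref{thm:real} and \ref{thm:clt} are proved for the round sphere only.

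\section{Definitions and notations}\label{sec:def}

\begin{definition}[Green potential and energy]\label{green}
For $x,y\in S$ and $\mu\in\cM(S)$, let
\[
G(x,y)=1+\log\frac{|x-y|^2}{(1+|x|^2)(1+|y|^2)},\qquad G_\mu=\int G(\cdot,y)\,d\mu(y),\qquad \cE(\mu)=-\int G_\mu\,d\mu .
\]
\end{definition}

We have $dd^cG_\mu=\mu-\omega$ and $\int G_\mu\,d\omega=0$. The energy takes values in $[0,\infty]$, vanishes only at $\omega$, and is strictly convex where it is finite. For measures of finite energy, $\int G_\nu\,d\mu=-\cD(G_\mu,G_\nu)$. For smooth $f$, $\cD(f)=\int|\nabla f|^2d\omega$.

For $M\ge1$, the set $\cK_M=\{\sigma\in\cM(S):\sigma\le M\omega\}$ is convex and compact. On this set the map $\sigma\mapsto G_\sigma\in C(S)$ is continuous, hence so is $\cE$, and $0\le H(\sigma|\omega)\le\log M$. Since $e^{G(x,\cdot)-1}$ is uniform on $[0,1]$ under $\omega$, we also have $-\log M\le G_\sigma\le1$. The maximum principle applied to \eqref{taubes} gives, for $m>0$,
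\begin{equation}\label{maxp}
p\le 1+\frac nm,\qquad\text{hence}\qquad-\log\Big(1+\frac nm\Big)\le G_{\sigma_n}\le1 .
\end{equation}

We allow the second argument of $H$ to be any finite positive measure. The formula
\begin{equation}\label{DV}
H(\mu|\nu)=\sup_{g\in C(S)}\Big(\int g\,d\mu-\log\int e^g\,d\nu\Big)
\end{equation}
shows that $H$ is jointly lower semi-continuous. We fix a distance $d$ for the weak topology. For Sanov's theorem, Varadhan's lemma, the contraction principle and exponential equivalence, we refer to \cite{DZ}.

\begin{proposition}[Comparison principle, see \cite{GuZ}]\label{comparison}
Let $\Theta$ be a K\"ahler form on a compact manifold of complex dimension $n$. Let $v,w$ be smooth functions with $\Theta+dd^cv\ge0$ and $\Theta+dd^cw\ge0$. Then
\[
\int_{\{v<w\}}(\Theta+dd^cw)^n\le\int_{\{v<w\}}(\Theta+dd^cv)^n .
\]
\end{proposition}

On $S^n$ we use the K\"ahler form $\omega_n=\sum_i\pi_i^*\omega$, where the $\pi_i$ are the projections. Thus $\omega_n^n/n!=\omega^{\otimes n}$.

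\begin{lemma}[Cut-off functions]\label{cutoff}
Let $O$ be an open neighborhood of $\mu_0\in\cM(S)$. There are an open neighborhood $O'$ of $\mu_0$, a function $\chi:\cM(S)\to[-1,1]$ equal to $1$ on $O'$ and to $-1$ outside $O$, and a constant $C_\chi$ such that, for all $n$, $\chi(\mu_n)$ is smooth on $S^n$ and
\[
-C_\chi\,\omega_n\le dd^c\big(n\chi(\mu_n)\big)\le C_\chi\,\omega_n .
\]
\end{lemma}

\begin{proof}
Take $\chi(\mu)=g(\int f_1d\mu,\dots,\int f_kd\mu)$ with suitable smooth $g$ and $f_j$. On a tangent vector $(\xi_i)$, the complex Hessian of $n\chi(\mu_n)$ is
\[
\sum_j\partial_jg\sum_i\partial\db f_j(z_i)|\xi_i|^2+\frac1n\sum_{j,l}\partial_{jl}g\,\Big(\sum_i\partial f_j(z_i)\xi_i\Big)\overline{\Big(\sum_i\partial f_l(z_i)\xi_i\Big)} .
\]
The Cauchy--Schwarz inequality gives the bound.
\end{proof}

\section{Large deviations at speed $n$}\label{sec:n}

\subsection{Step 1: Distribution of the roots}

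Let $m\ge0$ and $P\ne0$, and put $u=G_\sigma$. Equation \eqref{taubes} is equivalent to
\begin{equation}\label{meanfield}
\Delta u=p-1,\qquad p=|P|_n^2\,e^{mu-c},\qquad c=\log\int|P|_n^2e^{mu}d\omega .
\end{equation}
We define
\[
\Psi_m(P)=c+\frac m2\,\cE(\sigma).
\]
In particular $\Psi_0(P)=\log\|P\|^2$ is the confinement of the elliptic gas. K\"ahler potentials for the vortex metric are known \cite{CM,Bap}. We derive the form that we need.

\begin{proposition}[Potential of the metric]\label{potential}
\leavevmode
\begin{enumerate}
\renewcommand\labelenumi{$\arabic{enumi})$}
\item $u$ and $\Psi_m(P)$ depend smoothly on $m\ge0$ and $P\neq0$, and $\partial_m\Psi_m=-\frac12\cE(\sigma)$.
\item Among probability measures $\nu$ with bounded density, the maximum of
\[
\int\log|P|_n^2\,d\nu-\frac m2\cE(\nu)-H(\nu|\omega)
\]
equals $\Psi_m(P)$ and is attained at $\sigma$.
\item Along $t\mapsto P+tQ$, $t\in\CC$, put $\eta=Q/P$ and $\eta_*=\partial_t\log p$ at $t=0$. Then $\partial_t\Psi_m=\int\eta\,d\sigma$. If $m>0$, then $\eta_*$ is the unique element of $\eta+C^\infty(S,\CC)$ that is $\cN$-orthogonal to $C^\infty(S,\CC)$, and
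\[
\partial_t\partial_{\bar t}\Psi_m=\cN(\eta_*)=\min_f\cN(\eta+f).
\]
If $m=0$, then $\partial_t\partial_{\bar t}\Psi_0=\Var_\sigma(\eta)$.
\end{enumerate}
\end{proposition}

\begin{proof}
1) The linearization of \eqref{meanfield} in $u$ is $v\mapsto\Delta v-mp\,(v-\int v\,d\sigma)$. Its quadratic form is $-\cD(v)-m\Var_\sigma(v)$, so it is an isomorphism between H\"older spaces of functions of mean zero. Smoothness follows from the implicit function theorem. By \eqref{meanfield}, $u$ is a critical point, among functions of mean zero, of
\[
v\mapsto\log\int|P|_n^2e^{mv}d\omega+\frac m2\cD(v),
\]
and the critical value is $\Psi_m(P)$. First derivatives of $\Psi_m$ can therefore be computed with $u$ frozen. This gives $\partial_m\Psi_m=\int u\,d\sigma+\frac12\cD(u)=-\frac12\cE(\sigma)$ and $\partial_t\Psi_m=\int\eta\,d\sigma$.

2) Since $\log|P|_n^2=\log p-mu+c$, the expression equals $\Psi_m(P)-H(\nu|\sigma)-\frac m2\cD(G_\nu-u)$.

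3) We have $\eta_*=\eta+f_*$, where $f_*=m\,\partial_tu-\partial_tc$ is smooth. Differentiating \eqref{meanfield} gives $\Delta f_*=mp\,\eta_*$. If $m>0$, it follows that for smooth $f$
\[
\cN(f,\eta_*)=\int f\,\overline{\eta_*}\,d\sigma-\frac1m\int f\,\overline{\Delta f_*}\,d\omega=0 .
\]
Hence $\eta_*$ is the minimizer and $\cN(\eta_*)=\cN(\eta,\eta_*)=\int\eta\,\overline{\eta_*}\,d\sigma$. On the other hand, $Q/(P+tQ)$ is holomorphic in $t$ and $\partial_{\bar t}p=\overline{\eta_*}\,p$, so $\partial_{\bar t}\partial_t\Psi_m=\int\eta\,\overline{\eta_*}\,d\sigma$. For $m=0$ the last identity still holds, with $\eta_*=\eta-\int\eta\,d\sigma$.
\end{proof}

We call $\eta_*$ the \emph{horizontal} representative of the tangent vector, and we denote by $h_m$ the complex Hessian of $\Psi_m$. It vanishes only when $Q$ is proportional to $P$. Moreover $\Psi_m(tP)=\Psi_m(P)+\log|t|^2$. So $\Omega_m=dd^c\Psi_m$ is a K\"ahler form on $\CC\PP^n$, cohomologous to the Fubini--Study form $\Omega_0$, and
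\[
\PP_{n,m}=\Omega_m^n\qquad\text{for all }m\ge0 .
\]
For $m>0$ the K\"ahler form of \eqref{metric} is $4\pi^2m\,\Omega_m$, which recovers Manton's volume.

Given $(z_1,\dots,z_n)\in S^n$, normalize $P$ so that $\log|P|_n^2=nG_{\mu_n}$, and put $\Phi_n=\Psi_m(P)$. This is a smooth function on $S^n$. For the monic polynomial with the same roots, $\Psi_m$ equals $\Phi_n+\sum_i\log(1+|z_i|^2)-n$. The law of the roots, in uniform random order, is therefore
\begin{equation}\label{law}
\frac1{n!}\,(\omega_n+dd^c\Phi_n)^n,\qquad\text{with}\quad\omega_n+dd^c\Phi_n\ge0 .
\end{equation}

\subsection{Step 2: Study of the rate function}

In the rest of this section $\lambda<1$. Put $\kappa=(1-\lambda)/\lambda=\lim m/n>0$. Fix $M>1/(1-\lambda)$ and write $\cK=\cK_M$. For $\nu\in\cK$ and $\mu\in\cM(S)$, define
\[
L_\nu(\mu)=\int G_\nu\,d\mu-\frac\kappa2\cE(\nu),\qquad F(\mu)=\max_{\nu\in\cK}L_\nu(\mu).
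\]
The function $L$ is jointly continuous and strictly concave in $\nu$. So the maximum is attained at a unique point $s(\mu)$, and $F$ and $s$ are continuous. By compactness, for every $\varepsilon>0$ there is $\delta>0$ such that, for all $\mu$ and $\nu$,
\begin{equation}\label{stable}
L_\nu(\mu)\ge F(\mu)-2\delta\quad\Longrightarrow\quad d(\nu,s(\mu))\le\varepsilon .
\end{equation}

\begin{proposition}[Limit of the potential]\label{limit}
\leavevmode
\begin{enumerate}
\renewcommand\labelenumi{$\arabic{enumi})$}
\item Uniformly on $S^n$, $\frac1n\Phi_n-F(\mu_n)\to0$ and $d(\sigma_n,s(\mu_n))\to0$.
\item $s(\mu)\le\omega/(1-\lambda)$, and $U_\mu=G_\mu+\kappa G_{s(\mu)}$ equals its supremum $s(\mu)$-almost everywhere.
\item If $\lambda\mu\le\omega$ or if $\mu\ll s(\mu)$, then $\lambda\mu+(1-\lambda)s(\mu)=\omega$.
\end{enumerate}
\end{proposition}

\begin{proof}
1) By \eqref{maxp}, $\sigma_n\in\cK$ for large $n$. By Proposition \ref{potential},
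\[
\frac1n\Phi_n=\max_{\nu\in\cK}\Big(\int G_\nu\,d\mu_n-\frac m{2n}\cE(\nu)-\frac1nH(\nu|\omega)\Big),
\]
with the maximum at $\sigma_n$. Both $\cE$ and $H(\cdot|\omega)$ are bounded on $\cK$, so the bracket is $L_\nu(\mu_n)+o(1)$ uniformly. The claims follow from this and \eqref{stable}.

2) Every $\mu$ is a limit of empirical measures, so the bound on $s(\mu)$ follows from 1) and \eqref{maxp}. Since $M>1/(1-\lambda)$, for every probability measure $\nu$ with bounded density we have $(1-t)s(\mu)+t\nu\in\cK$ for small $t>0$. Differentiating at $t=0$ gives
\[
\int U_\mu\,d\nu\le\gamma:=\int U_\mu\,ds(\mu).
\]
Hence $U_\mu\le\gamma$ almost everywhere, and then everywhere, because $U_\mu$ is locally subharmonic up to a smooth function. It follows that $U_\mu=\gamma$ $s(\mu)$-almost everywhere.

3) If $\lambda\mu\le\omega$, then $\nu_0=(\omega-\lambda\mu)/(1-\lambda)$ lies in $\cK$ and $G_\mu=-\kappa G_{\nu_0}$. So $L_\nu(\mu)=\frac\kappa2\big(\cD(G_{\nu_0})-\cD(G_\nu-G_{\nu_0})\big)$, and $s(\mu)=\nu_0$.

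If $\mu\ll s(\mu)$, consider $\nu=\lambda\mu+(1-\lambda)s(\mu)$. By 2), its potential $\lambda U_\mu$ equals $\lambda\gamma$ $\nu$-almost everywhere. Also $\gamma\ge\int U_\mu\,d\omega=0$. Thus $\cE(\nu)=-\lambda\gamma\le0$, which forces $\nu=\omega$.
\end{proof}

By 3), the function \eqref{hardrod} is
\[
J_\lambda(\mu)=H(\mu|s(\mu))\qquad\text{for all }\mu\in\cM(S),
\]
so it is lower semi-continuous. Also by 3), $\mathcal J_\lambda(\mu,\sigma)$ equals $J_\lambda(\mu)$ if $\sigma=s(\mu)$ and is infinite otherwise. By 1) and the contraction principle, it is enough to prove the large deviation principle for $\mu_n$. Since $\cM(S)$ is compact, it suffices to prove the two local bounds below.

\subsection{Step 3: Large deviations upper bound}

\begin{proposition}\label{upper}
Let $\mu_0,O,O',\chi$ be as in Lemma \ref{cutoff}. Then
\[
\varlimsup\frac1n\log\PP_{n,m}(\mu_n\in O')\le-\inf_{\mathrm{Clo}\,O}J_\lambda .
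\]
\end{proposition}

\begin{proof}
Fix $\varepsilon>0$. Choose $\varepsilon'>0$ with $\varepsilon'C_\chi\le\varepsilon$, and then $\delta<\varepsilon'/2$ for which \eqref{stable} holds.

\emph{A mean field potential.} Measures with smooth density are dense in $\cK$. By compactness, there are finitely many of them, $\nu_1,\dots,\nu_k$, with $\max_jL_{\nu_j}\ge F-\delta$ on $\cM(S)$. Take $\tau>0$ with $\log k\le\tau\delta$, and set
\[
\tilde F=\frac1\tau\log\sum_je^{\tau L_{\nu_j}},\qquad q_j=e^{\tau(L_{\nu_j}-\tilde F)},\qquad\tilde s(\mu)=\sum_jq_j(\mu)\,\nu_j .
\]
Then $|\tilde F-F|\le\delta$. By concavity,
\[
L_{\tilde s(\mu)}(\mu)\ge\sum_jq_jL_{\nu_j}(\mu)=\tilde F(\mu)+\frac1\tau\sum_jq_j\log q_j\ge F(\mu)-2\delta,
\]
so $d(\tilde s(\mu),s(\mu))\le\varepsilon$ for every $\mu$. Let $v=n\tilde F(\mu_n)$. Differentiating twice, we get
\[
\omega_n+dd^cv=\sum_i\pi_i^*\,\tilde s(\mu_n)+R_n .
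\]
Here the matrix of $R_n$ is $\tau/n$ times the covariance matrix of the vector $(\partial G_{\nu_j}(z_i))_{i\le n}$, when $j$ has law $(q_j(\mu_n))$. So $R_n\ge0$, and its diagonal entries are $O(1/n)$. Put $\Theta=(1+\varepsilon)\omega_n$, and let $\tilde p_\mu$ be the density of $\tilde s(\mu)$. Hadamard's inequality gives, for large $n$,
\begin{equation}\label{hadamard}
\frac1{n!}(\Theta+dd^cv)^n\le\prod_{i=1}^n\big(\tilde p_{\mu_n}(z_i)+2\varepsilon\big)\,\omega^{\otimes n}.
\end{equation}

\emph{Comparison.} Let $w=\Phi_n+n\varepsilon'\chi(\mu_n)$. We have $\Theta+dd^cw\ge\omega_n+dd^c\Phi_n\ge0$. By Proposition \ref{limit}, for large $n$,
\[
\{\mu_n\in O'\}\subset\{v<w\}\subset\{\mu_n\in O\}.
\]
From \eqref{law}, Proposition \ref{comparison} and \eqref{hadamard}, we obtain
\[
\PP_{n,m}(\mu_n\in O')\le\int_{\{\mu_n\in O\}}\exp\Big(n\int\log(\tilde p_{\mu_n}+2\varepsilon)\,d\mu_n\Big)\,d\omega^{\otimes n}.
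\]
The function $\mu\mapsto\int\log(\tilde p_\mu+2\varepsilon)\,d\mu$ is bounded and continuous. By Sanov's theorem and Varadhan's lemma,
\[
\varlimsup\frac1n\log\PP_{n,m}(\mu_n\in O')\le-\inf_{\mu\in\mathrm{Clo}\,O}H\big(\mu\,\big|\,\tilde s(\mu)+2\varepsilon\omega\big).
\]
The left side does not depend on $\varepsilon$. Let $\varepsilon\to0$ along a sequence for which minimizers $\mu^\varepsilon$ of the entropy on the right converge, say to $\mu\in\mathrm{Clo}\,O$. Then $\tilde s(\mu^\varepsilon)+2\varepsilon\omega\to s(\mu)$. The joint lower semi-continuity of $H$ ends the proof.
\end{proof}

As $O$ shrinks to $\mu_0$, the infimum of $J_\lambda$ over $\mathrm{Clo}\,O$ tends to $J_\lambda(\mu_0)$. This is the local upper bound.

\subsection{Step 4: Large deviations lower bound}

\begin{proposition}\label{lower}
For every open set $O$ and every $\mu_0\in O$,
\[
\varliminf\frac1n\log\PP_{n,m}(\mu_n\in O)\ge-J_\lambda(\mu_0).
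\]
\end{proposition}

\begin{proof}
We may assume that $J_\lambda(\mu_0)<\infty$. Since $J_\lambda$ is convex and $J_\lambda(\omega)=0$, replacing $\mu_0$ by $(1-t)\mu_0+t\omega$ does not increase $J_\lambda$. The density is then bounded away from $1/\lambda$, and it can be approximated in $L^1$ by smooth densities with the same bound, along which $J_\lambda$ converges. So we may assume that $\nu_0=s(\mu_0)=(\omega-\lambda\mu_0)/(1-\lambda)$ has a smooth positive density.

Take $\chi$ and $O'$ from Lemma \ref{cutoff}, and set
\[
w=nL_{\nu_0}(\mu_n)+n\varepsilon\chi(\mu_n).
\]
Then $\omega_n+dd^cw=\sum_i\pi_i^*\nu_0+\varepsilon\,dd^c(n\chi(\mu_n))$. This form is nonnegative for all $n$ if $\varepsilon>0$ is small enough, and it equals $\sum_i\pi_i^*\nu_0$ on the open set $\{\mu_n\in O'\}$.

We have $L_{\nu_0}\le F$, with equality at $\mu_0$. After shrinking $O'$, we may assume that $F-L_{\nu_0}<\varepsilon/2$ on $O'$. By Proposition \ref{limit}, for large $n$,
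\[
\{\mu_n\in O'\}\subset\{\Phi_n<w\}\subset\{\mu_n\in O\}.
\]
Proposition \ref{comparison} now gives
\[
\PP_{n,m}(\mu_n\in O)\ge\nu_0^{\otimes n}(\mu_n\in O').
\]
By Sanov's theorem, the right side is at least $\exp(-nH(\mu_0|\nu_0)-o(n))$.
\end{proof}

This proves Theorem \ref{thm:n} for $\lambda<1$.

\section{Large deviations at speed $n^2$}\label{sec:n2}

We use three known results.
\begin{itemize}
\item Theorems \ref{thm:n2} and \ref{thm:real} hold for $m=0$, with $I_1(\mu)=\frac12\cE(\mu)+\sup G_\mu$. See \cite{ZZ} and \cite[Section 4]{But}, where the squared chordal distance is our $e^{G-1}$.
\item The function $\mu\mapsto\sup G_\mu$ is continuous, and $\|P\|^2\le\sup|P|_n^2\le(n+1)\|P\|^2$ \cite[Section 4]{But}.
\item The spherical ensemble has density proportional to $\exp\sum_{i<j}G(x_i,x_j)$ with respect to $\omega^{\otimes(n+1)}$. Its empirical measure satisfies a large deviation principle with speed $n^2$ and rate function $\frac12\cE$ \cite{Har,Ber}.
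\end{itemize}

\subsection{Step 1: Density with respect to the elliptic gas}

Let $B$ be a positive Hermitian form on $\CC_n[X]$, and let $\det B$ be its determinant in an orthonormal basis for $\|\cdot\|$. Integrating the Gaussian density $e^{-B}$ along complex lines shows that the Fubini--Study probability measure of $B$ is
\begin{equation}\label{FS}
\det B\,\Big(\frac{\|P\|^2}{B(P)}\Big)^{n+1}\,d\PP_{n,0}.
\end{equation}

Suppose that $\lambda<1$. The change of variable $\beta=(\omega-(1-\lambda)\nu)/\lambda$ maps $\cK_{1/(1-\lambda)}$ onto $\cK_{1/\lambda}$. It gives $G_\beta=-\kappa G_\nu$ and $\kappa L_\nu(\mu)=-\frac12\cE(\beta)-\int G_\beta\,d\mu$. By Proposition \ref{limit},
\begin{equation}\label{beta}
\beta_\mu=\frac{\omega-(1-\lambda)s(\mu)}\lambda,\qquad G_\mu-G_{\beta_\mu}=U_\mu .
\end{equation}
Moreover $\sup U_\mu=\int G_{s(\mu)}d\mu-\kappa\,\cE(s(\mu))$ is continuous in $\mu$. Hence
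\[
R_\lambda(\mu)=\frac12\cE(\beta_\mu)+\sup G_\mu-\sup\,(G_\mu-G_{\beta_\mu})
\]
is continuous on $\cM(S)$. For $\lambda=1$ the same formula gives $R_1=0$.

\begin{proposition}[Density of the vortex gas]\label{density}
Under \eqref{filling}, the density $\Gamma_n$ of $\PP_{n,m}$ with respect to $\PP_{n,0}$ satisfies $\log\Gamma_n=n^2R_\lambda(\mu_n)+o(n^2)$, uniformly on $\CC\PP^n$.
\end{proposition}

\begin{proof}
We may assume that $m>0$. Fix $P$, normalized by $\log|P|_n^2=nG_{\mu_n}$, and let $B(Q)=\int|Q|_n^2e^{mu}d\omega$. At the point $P$, the Fubini--Study metric of $B$ is $\Var_\sigma(\eta)$, where $\eta=Q/P$.

For smooth $f$, \eqref{maxp} and the Poincar\'e inequality give $\Var_\sigma(f)\le\frac{n+m}{2m}\cD(f)$. Therefore
\[
\Var_\sigma(\eta)^{1/2}\le\|\eta+f\|_{L^2(\sigma)}+\Var_\sigma(f)^{1/2}\le\Big(1+\frac{n+m}2\Big)^{1/2}\cN(\eta+f)^{1/2}.
\]
Taking $f$ constant gives a bound in the other direction, so
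\begin{equation}\label{sandwich}
\Big(1+\frac{n+m}2\Big)^{-1}\Var_\sigma(\eta)\le h_m(Q,Q)\le\Var_\sigma(\eta).
\end{equation}
We take determinants and use \eqref{FS}. Since $B(P)=e^c$,
\begin{equation}\label{logdensity}
\log\Gamma_n=\log\det B+(n+1)\big(\log\|P\|^2-c\big)+O(n\log n).
\end{equation}

If $\lambda=1$, then $m=o(n)$, and $\sup|mu|=o(n)$ by \eqref{maxp}. The right side of \eqref{logdensity} is then $o(n^2)$.

Let $\lambda<1$. By Proposition \ref{limit} and \eqref{beta}, $\frac mnu=-G_{\beta_{\mu_n}}+o(1)$ uniformly. Since $1\le\sup p\le M$, we have
\[
c=\sup\,(nG_{\mu_n}+mu)+O(1)=n\sup\,(G_{\mu_n}-G_{\beta_{\mu_n}})+o(n).
\]
Also $\log\|P\|^2=n\sup G_{\mu_n}+O(\log n)$.

It remains to estimate $\det B$. By Heine's identity, $\det B=\EE\exp\sum_jmu(x_j)$, where $(x_j)$ is the spherical ensemble. For $g\in C(S)$, Varadhan's lemma gives
\[
\frac1{n^2}\log\EE\exp\Big(n\sum_jg(x_j)\Big)\longrightarrow\sup_{\nu\in\cM(S)}\Big(\int g\,d\nu-\frac12\cE(\nu)\Big).
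\]
The left side is $2$-Lipschitz in $g$, so the convergence is uniform on the compact set $\{-G_\beta:\beta\in\cK_{1/\lambda}\}$. For $g=-G_\beta$, the supremum equals $\frac12\cE(\beta)$. Hence $\log\det B=\frac{n^2}2\cE(\beta_{\mu_n})+o(n^2)$.
\end{proof}

\subsection{Step 2: The complex and the real case}

\begin{proof}[Proof of Theorem \ref{thm:n2}]
We have $I_\lambda=I_1-R_\lambda$. If $\cE(\mu)<\infty$ and $U=G_\mu-G_{\beta_\mu}$, expanding $\cE(\mu)=\cD(U+G_{\beta_\mu})$ gives
\[
I_\lambda(\mu)=\frac12\cD(U)+\Big(\sup U-\int U\,d\beta_\mu\Big).
\]
If $\cE(\mu)=\infty$, then $I_\lambda(\mu)=\infty$. So $I_\lambda\ge0$, with equality exactly when $\mu=\beta_\mu$, that is, when $\lambda\mu\le\omega$. Since $R_\lambda$ is bounded and continuous, the theorem follows from the case $m=0$, Proposition \ref{density} and Varadhan's lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:real}]
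The function $\Psi_m$ is invariant under conjugation of the coefficients. A basis of the tangent space of $\RR\PP^n$ at a point is also a complex basis of the tangent space of $\CC\PP^n$. In this basis the matrices of $h_m$ and $h_0$ are real, and they are the matrices of the induced metrics. The ratio of their determinants is $\Gamma_n$. So the density of $\PP^\RR_{n,m}$ with respect to $\PP^\RR_{n,0}$ is proportional to $\Gamma_n^{1/2}$.

We apply the real case of \cite{But}, Proposition \ref{density} and Varadhan's lemma. The rate function is $\frac12I_1-\frac12R_\lambda=\frac12I_\lambda$ on symmetric measures, minus its infimum, which is $\frac12I_\lambda(\omega)=0$.
\end{proof}

\section{From elliptic polynomials to vortices}\label{sec:flow}

\subsection{Step 1: Construction of the coupling}

We follow Moser's method \cite{Mos}, with $m$ as time. The function $\partial_m\Psi_m$ is well defined on $\CC\PP^n$. Let $\xi=\xi_m$ be the vector field of type $(1,0)$ defined by
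\begin{equation}\label{moser}
h_m(\,\cdot\,,\xi)=-\tfrac12\,\partial(\partial_m\Psi_m).
\end{equation}
The contraction of $\Omega_m$ with $\xi+\bar\xi$ is $\frac i{4\pi}(\partial-\db)\partial_m\Psi_m$, whose differential is $-\partial_m\Omega_m$. Hence the flow $T_m$ of $\xi+\bar\xi$ satisfies $T_m^*\Omega_m=\Omega_0$, and it sends $\PP_{n,0}$ to $\PP_{n,m}$.

We now compute how $\sigma$ moves along the flow. Fix $m>0$ and $P$. Give the line bundle $\mathcal O(n)$ the Hermitian metric $e^{-\phi}$, where
\begin{equation}\label{weight}
\phi=n\log(1+|z|^2)-mu+c,\qquad dd^c\phi=(n+m-mp)\,\omega\ge0 .
\end{equation}
Thus $|P|^2e^{-\phi}=p$. On sections and on $(0,1)$-forms $\alpha\,d\bar z$ with values in $\mathcal O(n)$, we use the scalar products
\[
\int g\,\overline{g'}\,e^{-\phi}d\omega,\qquad\langle\alpha,\alpha'\rangle=\frac1\pi\int\alpha\,\overline{\alpha'}\,e^{-\phi}d\ell .
\]
Let $\Lambda\ge0$ be the elliptic operator on forms with quadratic form
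\[
\langle\Lambda\alpha,\alpha\rangle=\int\big|\partial_{\bar z}\big((1+|z|^2)^2\alpha\big)\big|^2e^{-\phi}d\omega .
\]
The Bochner--Kodaira identity reads $\db\db^*=\Lambda+(n+m-mp)+2$, where the last two terms are the curvatures of $\phi$ and of the sphere. With $b=n+m+2$, this becomes
\begin{equation}\label{BK}
\db\db^*+mp=\Lambda+b .
\end{equation}
This cancellation of $p$ is a classical feature of the linearized vortex equations, see for instance \cite{Stu}. For a smooth function $f$, we put $\alpha_f=P\,\db f$.

\begin{proposition}[Evolution of the Higgs field]\label{evolution}
Along the flow, for $m>0$ and every smooth real function $f$,
\[
\frac d{dm}\int f\,d\sigma=\re\,\big\langle\alpha_f,(\Lambda+b)^{-1}\alpha_u\big\rangle .
\]
In particular, $\cE(\sigma)$ is nonincreasing along the flow.
\end{proposition}

\begin{proof}
Let $\mathcal H$ be the space of functions $Q/P+f$, with $Q\in\CC_n[X]$ and $f\in C^\infty(S,\CC)$. Put $\alpha=(\Lambda+b)^{-1}\alpha_u$ and $r=\db^*\alpha/P$. By \eqref{BK}, away from the zeros of $P$,
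\[
\db r=\db u-m\,\bar Pe^{-\phi}\alpha .
\]
The right side is a smooth form on $S$, so it equals $\db f_0$ for some smooth $f_0$. Then $(r-f_0)P$ is a holomorphic section, so $r\in\mathcal H$. For $\eta\in\mathcal H$, the section $\eta P$ is smooth, and
\begin{equation}\label{adjoint}
\int\eta\,\bar r\,d\sigma=\langle P\db\eta,\alpha\rangle,\qquad\cD(\eta,r)=\cD(\eta,u)-m\langle P\db\eta,\alpha\rangle .
\end{equation}
Hence $\cN(\eta,r)=\frac1m\cD(\eta,u)$ for every $\eta\in\mathcal H$.

Next, let $g=\partial_m\log p$, the polynomial $P$ being fixed. It is a smooth real function, and \eqref{meanfield} gives $\Delta g=\Delta u+mp\,g$. So $\cN(f,g)=\frac1m\cD(f,u)$ for every smooth $f$. It follows that $r-g$ is orthogonal to all smooth functions, which means that it is horizontal.

Let $\eta_*$ be any horizontal element. It is orthogonal to $g$ and to $u$, so
\[
\cN(\eta_*,r-g)=\frac1m\cD(\eta_*,u)=-\int u\,\eta_*\,d\sigma .
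\]
On the other hand, $\partial_m\Psi_m=\frac12\iint G\,d\sigma\,d\sigma$ and $\partial_tp=\eta_*p$, so $\partial_t(\partial_m\Psi_m)=\int u\,\eta_*\,d\sigma$. Comparing with \eqref{moser}, we find that the horizontal representative of $\xi$ is $\xi_*=\frac12(r-g)$. Along the flow we therefore have
\[
\frac{dp}{dm}=(g+2\re\xi_*)\,p=(\re r)\,p .
\]
The formula follows from \eqref{adjoint} with $\eta=f$. Applying it to $f=u$, frozen at the given time, gives $\frac d{dm}\cE(\sigma)=-2\langle\alpha_u,(\Lambda+b)^{-1}\alpha_u\rangle\le0$.
\end{proof}

Let $f$ be smooth and real with $\int f\,d\omega=0$. We write $X_f(m)$ for the value of $\int f\,d\sigma$ at time $m$, and $\cE_0$ for the value of $\cE(\sigma)$ at time $0$.

\begin{proposition}[An almost conserved quantity]\label{conserved}
On every trajectory and for every $m\ge0$,
\begin{align}
\big|(n+m+2)X_f(m)-(n+2)X_f(0)\big|&\le C_f\big(m\,\cE_0+\sqrt{m\,\cE_0}\big),\label{cons1}\\
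\big|X_f(m)-X_f(0)\big|&\le C_f\int_0^{m/n}\sqrt{t^{-1}\log(1+1/t)}\,dt .\label{cons2}
\end{align}
\end{proposition}

\begin{proof}
Since $P$ is holomorphic and $\sigma$ has mass one, $\|\alpha_f\|$ and $\|\Lambda^{1/2}\alpha_f\|$ are bounded by a constant times the $C^2$ norm of $f$. By \eqref{maxp},
\[
\|\alpha_u\|^2=\int|\nabla u|^2d\sigma\le\frac bm\,\cE(\sigma).
\]
We write $b(\Lambda+b)^{-1}=1-\Lambda(\Lambda+b)^{-1}$ and use $\|\Lambda^{1/2}(\Lambda+b)^{-1}\|\le b^{-1/2}$. Proposition \ref{evolution} then gives
\[
b\,X_f'(m)=\int\nabla f\cdot\nabla u\,d\sigma+O_f\big(\sqrt{\cE(\sigma)/m}\big).
\]
We have $d\sigma=(1+\Delta u)\,d\omega$ and $\int\nabla f\cdot\nabla u\,d\omega=-X_f$. An integration by parts gives
\[
\int(\nabla f\cdot\nabla u)\,\Delta u\,d\omega=\int\Big(\frac12\Delta f\,|\nabla u|^2-\nabla^2f(\nabla u,\nabla u)\Big)d\omega=O_f(\cE(\sigma)).
\]
Since $db/dm=1$ and $\cE(\sigma)\le\cE_0$, we obtain $|(bX_f)'|\le C_f(\cE_0+\sqrt{\cE_0/m})$. Integrating from $0$ proves \eqref{cons1}.

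For \eqref{cons2}, we use $|X_f'|\le\|\alpha_f\|\|\alpha_u\|/b\le C_f\sqrt{\cE(\sigma)/(nm)}$, and the bound $\cE(\sigma)\le\log(1+n/m)$ given by \eqref{maxp}.
\end{proof}

\subsection{Step 2: Fluctuations}

To pass from $\sigma_n$ to $\mu_n$ in \eqref{taubes}, we need to know that $p$ is rarely very small.

\begin{lemma}\label{small}
If $n\ge2$ and $0\le m\le Kn$, then $\EE\int|\log p|\,d\omega\le C_K\log n$ under $\PP_{n,m}$.
\end{lemma}

\begin{proof}
By rotation invariance, it is enough to bound $\EE|\log p(0)|$, and we have $\EE\,p(0)=1$. So it suffices to prove that $\PP_{n,m}(p(0)\le t)\le C_Kn^2t$.

The function $y=|P(0)|^2e^{-\Psi_m(P)}$ is smooth on $\CC\PP^n$, and $dd^c\log y=-\Omega_m$ where $y>0$. Let $\mathcal G$ be the squared norm of $\partial\log y$ for the metric $h_m$. By Stokes' formula, $\int dd^c\log(y+\varepsilon)\wedge\Omega_m^{n-1}=0$ for every $\varepsilon>0$. This reads
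\[
\EE\Big[\frac{\varepsilon y}{(y+\varepsilon)^2}\,\mathcal G\Big]=n\,\EE\Big[\frac y{y+\varepsilon}\Big]\le n .
\]
Choosing $\log\varepsilon$ as the midpoint, we get for every interval $E$ of length one
\begin{equation}\label{slice}
\EE\big[\mathcal G\,\mathbf 1_{\{\log y\in E\}}\big]\le5n .
\end{equation}

We now bound $\mathcal G$ from below. The weight $\phi$ of \eqref{weight} is subharmonic on $\CC$. By the Ohsawa--Takegoshi theorem \cite{OT}, there is an entire function $Q$ with
\[
Q(0)=1,\qquad\int|Q|^2e^{-\phi}d\omega\le C_0\,e^{-\phi(0)},
\]
where $C_0$ is an absolute constant. The growth of $\phi$ forces $Q\in\CC_n[X]$. For $\eta=Q/P$, we get $|\eta(0)|^2\ge\|\eta\|^2_{L^2(\sigma)}/(C_0\,p(0))$. In the direction $Q$, we have $\partial_t\log y=\eta(0)-\int\eta\,d\sigma$ and $h_m(Q,Q)\le\|\eta\|_{L^2(\sigma)}^2$. Hence
\[
\mathcal G\ge\frac1{4C_0\,p(0)}\qquad\text{whenever}\quad0<p(0)\le\frac1{4C_0}.
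\]

Finally, $\log y-\log p(0)=-mu(0)-\frac m2\cE(\sigma)$, and this is $O_K(n)$ by \eqref{maxp}. So on the event $\{e^{-k-1}<p(0)\le e^{-k}\}$, $\log y$ lies in a fixed union of $O_K(n)$ intervals of length one. By \eqref{slice}, this event has probability $O_K(n^2e^{-k})$. We conclude by summing over $k$.
\end{proof}

We also need standard facts about the Gaussian case. For continuous $f$, let $M_f$ be the matrix of the form $Q\mapsto\int f|Q|_n^2d\omega$ in an orthonormal basis. Let $B_nf$ be the average of $f$ against the probability kernel $(n+1)(1-e^{G(x,y)-1})^n\,d\omega(y)$, so that $B_nf\to f$ uniformly. The formula for the reproducing kernel of $\CC_n[X]$ gives
\begin{equation}\label{toeplitz}
\tr M_f=(n+1)\int f\,d\omega,\qquad\tr M_f^2=(n+1)\int f\,B_nf\,d\omega\le(n+1)\int f^2d\omega .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
Let $t_0,\dots,t_n$ be the eigenvalues of $M_f$. Their sum is zero and they are bounded by $\sup|f|$. The variable $X_f(0)$ has the law of $\sum t_ke_k/\sum e_k$, with $e_k$ i.i.d.\ standard exponential variables. By \eqref{toeplitz} and Lyapunov's theorem, $Y_n/\sqrt n=(n+2)X_f(0)/\sqrt n$ converges in law to $Z$. Moreover,
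\[
\EE X_f(0)^2=\frac{\tr M_f^2}{(n+1)(n+2)}\le\frac1{n+2}\int f^2d\omega .
\]
At time $0$, $p$ is a combination of spherical harmonics of degree at most $n$. Expanding the energy in an orthonormal basis of spherical harmonics gives
\[
\EE\,\cE_0\le\frac1{n+2}\sum_{l=1}^n\frac{2l+1}{l(l+1)}\le\frac{C\log n}n .
\]
Together with \eqref{cons1}, this bounds the first term of \eqref{coupling}. Testing \eqref{taubes} against $f$ gives
\[
n\int f\,d\mu_n=-m\,X_f(m)+\int\log p\;\Delta f\,d\omega .
\]
The bound on the second term follows from the first one and Lemma \ref{small}. The central limit theorem follows from \eqref{coupling}, because $n/b\to\lambda$ and $m/b\to1-\lambda$.
\end{proof}

\subsection{Step 3: Large deviations at speed $n$ when $\lambda=1$}

By Theorem \ref{thm:n2}, the probability that $\mu_n$ lies outside a given neighborhood of $\omega$ is at most $e^{-c'n^2}$ for some $c'>0$ and all large $n$. Since $m=o(n)$, \eqref{cons2} shows that the distance between $\sigma_n$ at time $m$ and at time $0$ tends to zero, uniformly over trajectories. It remains to prove that, under $\PP_{n,0}$, $\sigma_n$ satisfies a large deviation principle with speed $n$ and rate function $H(\omega|\cdot)$. This is an analogue of the result of \cite{GRZ} for the periodogram, and the argument is standard.

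Let $w$ be continuous and positive. Since \eqref{FS} is a probability measure,
\[
\EE\Big(\int w\,d\sigma_n\Big)^{-(n+1)}=\frac1{\det M_w}.
\]
Jensen's inequality, applied to the eigenvectors of $M_w$ and then to the normalized reproducing kernels, gives the Berezin--Lieb inequalities
\[
\int\log w\,d\omega\le\frac{\log\det M_w}{n+1}\le\int\log B_nw\,d\omega .
\]
The middle term therefore converges to $\int\log w\,d\omega$. Markov's inequality gives the local upper bound at $\nu$, with rate $\sup_w\big(\int\log w\,d\omega-\log\int w\,d\nu\big)$. This equals $H(\omega|\nu)$ by \eqref{DV}.

For the lower bound, let $\nu_0$ have a continuous positive density $1/w$. Consider the probability measure $\det M_w\,(\int w\,d\sigma_n)^{-(n+1)}\,\PP_{n,0}$. Under it, $\sigma_n$ satisfies the upper bound with rate function
\[
H(\omega|\nu)+\log\int w\,d\nu-\int\log w\,d\omega=H\Big(\omega\,\Big|\,\frac{w\nu}{\int w\,d\nu}\Big),
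\]
which vanishes only at $\nu_0$. So $\sigma_n\to\nu_0$ in probability under this measure. Since $\int w\,d\nu_0=1$, undoing the change of measure gives the lower bound at $\nu_0$, with rate $\int\log w\,d\omega=H(\omega|\nu_0)$.

Any $\nu$ is a limit of such measures $\nu_0$, obtained by averaging over small rotations and mixing with $\omega$. By convexity, these operations do not increase $H(\omega|\cdot)$. This ends the proof of Theorem \ref{thm:n}.

\section{General result on a compact Riemann surface}\label{sec:general}

Let $\Sigma$ be a compact Riemann surface and $\omega$ a smooth positive area form of mass one. We define $\Delta$ by $dd^cf=(\Delta f)\omega$. Let $G$ be the symmetric Green function, with $dd^cG(\cdot,y)=\delta_y-\omega$ and $\int G(\cdot,y)\,d\omega=0$. In local coordinates near the diagonal, $G(x,y)-\log|x-y|^2$ is smooth.

For $m>0$, the function $p$ is again defined by \eqref{taubes} \cite{Bra,GP}, and the first bound in \eqref{maxp} holds. At a configuration of distinct points, the $L^2$ metric gives the velocity $(\dot z_i)$ the squared length $4\pi m\min_f\cN(\eta+f)$, where
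\[
\eta=\sum_i\dot z_i\,\partial_{z_i}G(\cdot,z_i).
\]
This function has the poles $-\dot z_i/(x-z_i)$, as $Q/P$ does on the sphere. The vortex gas is the normalized volume of this metric.

\subsection{Step 1: Distribution of the roots}

We define $u$, $c$ and $\Phi_n=c+\frac m2\cE(\sigma)$ by \eqref{meanfield}, with $|P|_n^2$ replaced by the smooth function $\exp\sum_iG(\cdot,z_i)$. The smoothness of $\Phi_n$ and the variational formula of Proposition \ref{potential} are proved as before.

\begin{proposition}\label{genus}
The law of the vortices on $\Sigma^n$ is proportional to $(\omega_n+\theta_n/m+dd^c\Phi_n)^n$, and $\omega_n+dd^c\Phi_n\ge0$. Here $\theta_n$ is a smooth closed nonnegative $(1,1)$-form, whose diagonal entries with respect to $\omega_n$ are bounded independently of $n$.
\end{proposition}

\begin{proof}
Away from the poles, $\Delta G(\cdot,y)=-1$ does not depend on $y$, so $\Delta\eta=0$. Hence $\db\eta$ extends to an antiholomorphic $1$-form, and $\cD(\eta,f)=0$ for every smooth $f$.

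Let $\theta_n$ be the $(1,1)$-form of the Hermitian form $\dot z\mapsto\cD(\eta)$. Expand $\db_x\partial_yG(x,y)$ in an orthonormal basis of antiholomorphic forms in $x$. The coefficients $\gamma_k$ are holomorphic $1$-forms in $y$, because $\db_y\partial_yG$ does not depend on $x$ off the diagonal. So
\[
\theta_n=\frac i{2\pi}\sum_k\Big(\sum_j\pi_j^*\gamma_k\Big)\wedge\overline{\Big(\sum_j\pi_j^*\gamma_k\Big)},
\]
which has the stated properties.

We now move the points along $z_i+t\dot z_i$ in local coordinates. As in Proposition \ref{potential}, $\eta_*=\partial_t\log p=\eta+f_*$ with $\Delta f_*=mp\,\eta_*$. So $\eta_*$ is the minimizer, and
\[
\cN(\eta_*)=\cN(\eta,\eta_*)=\int\eta\,\overline{\eta_*}\,d\sigma+\frac1m\cD(\eta).
\]
We still have $\partial_t\Phi_n=\int\eta\,d\sigma$. Away from the poles, $-\partial_{\bar t}\eta$ is now the constant $|\dot z|^2$, the Hermitian form of $\omega_n$. Hence
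\[
|\dot z|^2+\partial_t\partial_{\bar t}\Phi_n=\int\eta\,\overline{\eta_*}\,d\sigma=\cN(\eta_*)-\frac1m\cD(\eta)=\int|\eta_*|^2d\sigma+\frac1m\cD(f_*)\ge0 .
\]
This proves both claims.
\end{proof}

\subsection{Steps 2, 3 and 4}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Lemma \ref{cutoff} and Proposition \ref{limit} use only the first bound in \eqref{maxp}, the positivity of the energy and the continuity of $\nu\mapsto G_\nu$ on $\cK$. They hold on $\Sigma$. There are three changes in the rest of Section \ref{sec:n}.
\begin{itemize}
\item \emph{Normalizing constant.} By Stokes' formula, the total mass of $(\omega_n+\theta_n/m+dd^c\Phi_n)^n/n!$ is $\int(\omega_n+\theta_n/m)^n/n!$. By Hadamard's inequality it lies between $1$ and $(1+C/m)^n$, so it stays bounded.
\item \emph{Upper bound.} We take $\Theta=(1+\varepsilon)\omega_n+\theta_n/m$. The diagonal entries increase by $O(1/n)$, so \eqref{hadamard} still holds.
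\item \emph{Lower bound.} We apply the comparison principle with $\Theta=\omega_n+\theta_n/m$, and we use $(\sum_i\pi_i^*\nu_0+\theta_n/m)^n\ge(\sum_i\pi_i^*\nu_0)^n$.
\end{itemize}
Propositions \ref{upper} and \ref{lower} follow, and so does the theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:state}]
By Varadhan's lemma, the weighted gas satisfies a large deviation principle with rate function $J_\lambda(\mu)+\int V\,d\mu$, up to a constant. The integrand in \eqref{hardrod} is strictly convex in $\rho$. Its derivative is $\log\Pi+\lambda\Pi$ plus a constant, which is an increasing bijection from $(0,1/\lambda)$ onto $\RR$. Since $1<1/\lambda$, exactly one value of the constant in the statement makes $\rho$ a probability density. By strict convexity, $\rho\,\omega$ is the unique minimizer of the rate function, and $\mu_n$ converges to it in probability.
\end{proof}

\end{document}
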